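\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\prob}{\mathbb{P}}
\newcommand{\expval}{\mathbb{E}}
\DeclareMathOperator{\expit}{sig}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}

\title{A Short Proof of the Error Bounds of\\ Streaming Bayesian Inference for Crowdsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of a crowdsourcing project depends on how fast its error falls as more labels are bought. For the SBIC algorithm, Manino, Tran-Thanh and Jennings give one error exponent under uniform sampling and another under uncertainty sampling. They obtain the former by expanding a likelihood, and the latter from the exit times of independent random walks. In this paper we derive both from Markov's inequality. First, the bound for uniform sampling reduces to a single chain of inequalities. Second, the bound for uncertainty sampling needs neither stopping times nor independence between tasks: the policy keeps the tasks at nearly the same confidence, and it has no effect on their total margin. Third, we make the constant term of the second bound explicit, and show that the smaller values in the original statement and proof fail in general.
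\end{abstract}

\section{Introduction}

A crowdsourcing system asks several unreliable workers the same question and combines their answers. Under the model of Dawid and Skene \cite{DS}, the probability that the combined answer is wrong decays exponentially in the number of labels. The exponent depends on what we know about the workers and on how we assign them to the tasks.

When the accuracy of each worker is known, both effects are well studied. For a fixed assignment, Berend and Kontorovich \cite{BK} bound the error of weighted majority voting, and Gao, Lu and Zhou \cite{GLZ} find its exact exponent. Both upper bounds apply Markov's inequality to an exponential moment, as in the classical Chernoff and Bhattacharyya bounds \cite{Chernoff,Kailath}. For adaptive assignment, Manino, Tran-Thanh and Jennings \cite{MTJ16,MTJ18} represent each task as a random walk that runs until it leaves an interval.

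In later work \cite{MTJ19}, the same authors introduce Streaming Bayesian Inference for Crowdsourcing (SBIC), which estimates each accuracy from only a few labels. Their main result is a pair of error bounds for its asymptotic regime, one for uniform sampling and one for uncertainty sampling. We are not aware of any other proof of these bounds. Our contributions are as follows:

\begin{itemize}
\item We prove the bound for uniform sampling, with the original exponent and prefactor. The method is the standard one above, and the saving comes from integrating out the worker accuracies at the start.
\item We prove the bound for uncertainty sampling, with the original exponent, by a new argument. It replaces the analysis of exit times with one sum that does not depend on the policy.
\item We spell out the hypotheses behind the original proofs, correct the constant term of the second bound, and justify both with counterexamples.
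\end{itemize}

Sections \ref{sec:prelim} and \ref{sec:sbic} describe the model and the algorithm. Section \ref{sec:theory} states the two theorems, Section \ref{sec:comparison} compares them with the original analysis, and Section \ref{sec:conclusions} concludes. Appendix A contains the complete proofs. Appendix B contains the counterexamples, on which the proofs do not depend.

\section{Preliminaries}
\label{sec:prelim}

\subsection{The one-coin Dawid-Skene model}

Let $M$ be a set of $m$ tasks with independent classes $y_i\in\{\pm1\}$, where $\prob(y_i=+1)=q\in(0,1)$. Each worker $j\in N$ has an independent accuracy $p_j\sim\text{Beta}(\alpha,\beta)$ and labels a set $M_j$ of $L\leq m$ distinct tasks. We write $N_i$ for the set of workers on task $i$. The budget is $T=L|N|=Rm$, so that $R$ is the average number of labels per task. The workers take turns according to a fixed schedule $a(1),\dots,a(T)$, which we call \emph{contiguous} if the $L$ turns of each worker are consecutive.

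Since accuracy does not depend on the task, we may decide in advance which answers will be correct. Given $p_j$, draw independent \emph{signs} $c_{j1},\dots,c_{jL}\in\{\pm1\}$, each positive with probability $p_j$. If the $h$-th turn of worker $j$ goes to task $i$, the label is $x_{ij}=c_{jh}y_i$.

\subsection{Sampling the data}

A task is \emph{eligible} if the current worker has not labelled it yet. Unless stated otherwise, ties are broken by an independent, uniformly random ordering of $M$ at each turn.

\paragraph{Uniform Sampling (UNI).} Select an eligible task with the fewest labels. This allocation is independent of the classes and the signs.

\paragraph{Uncertainty Sampling (US).} Select an eligible task with the smallest \emph{confidence} $|z_i|$, where $z_i$ is the current log-odds score defined below.

\section{The SBIC algorithm}
\label{sec:sbic}

SBIC predicts $\hat y_i=\sign(z_i)$, where
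\begin{equation}
z_i=w_q+\sum_{j\in N_i}x_{ij}\log\frac{\bar p_{ij}}{1-\bar p_{ij}},
\qquad w_q=\log\frac{q}{1-q},
\qquad \bar p_{ij}=\frac{k_{ij}+\alpha}{n_{ij}+\alpha+\beta}.
\end{equation}
The estimate $\bar p_{ij}$ is based on a \emph{record} of $n_{ij}$ other labels by worker $j$, of which $k_{ij}$ are deemed correct. In \emph{Fast SBIC} the record consists of the labels that $j$ gave before $x_{ij}$. In \emph{Sorted SBIC} it consists of all the other labels that $j$ has given so far, and so its final length is $L-1$.

In an implementation, $k_{ij}$ is a soft count computed from the current beliefs. Both theorems of \cite{MTJ19} are stated and proved after the following substitution, which we also make throughout. It yields the Bayesian weights of \cite[Section 5]{BK}.

\begin{definition}
\label{def:regime}
In the \emph{asymptotic regime}, $k_{ij}$ is the true number of correct labels in the record.
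\end{definition}

We call $u_i=y_iz_i$ the \emph{margin} of task $i$. An error requires $u_i\leq0$. At the end of the process,
\begin{equation}
\label{eq:margin}
u_i=y_iw_q+\sum_{(j,h)\text{ assigned to }i}\xi_{jh},
\qquad\text{where}\qquad
\xi_{jh}=c_{jh}\log\frac{\bar p}{1-\bar p}
\end{equation}
and $\bar p$ is the final estimate attached to that label. The \emph{vote} $\xi_{jh}$ is a function of the signs of worker $j$ alone, whichever task receives it. Furthermore,
\begin{equation}
|\xi_{jh}|\leq W,
\qquad\text{where}\qquad
W=\log\frac{L-1+\max(\alpha,\beta)}{\min(\alpha,\beta)}.
\end{equation}

Given the signs in a record, the posterior of $p_j$ is a Beta distribution with mean $\bar p$, so the label is correct with probability $\bar p$. Hence $e^{-\xi}$ equals $(1-\bar p)/\bar p$ with probability $\bar p$, and its reciprocal otherwise. Conditionally on the record, this gives
\begin{equation}
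\label{eq:moments}
\expval\{e^{-\xi/2}\}=2\sqrt{\bar p(1-\bar p)},
\qquad
\expval\{e^{-\xi}\}=1,
\qquad
\expval\{\xi\}=(2\bar p-1)\log\frac{\bar p}{1-\bar p}.
\end{equation}

\section{Theoretical analysis}
\label{sec:theory}

The constants of \cite{MTJ19} are the averages of the first and last expressions in Equation \ref{eq:moments}. A record of length $L-1$ contains $k$ correct labels with probability
\[
P_k=\binom{L-1}{k}\frac{B(k+\alpha,L-1-k+\beta)}{B(\alpha,\beta)},
\qquad\text{in which case}\qquad
\bar p=\bar p_k=\frac{k+\alpha}{L-1+\alpha+\beta}.
\]
Omitting the arguments $\alpha$ and $\beta$, we set
\begin{align}
F_{sorted}(L)&=\sum_{k=0}^{L-1}P_k\,2\sqrt{\bar p_k(1-\bar p_k)},
&F_{fast}(L)&=\frac1L\sum_{h=1}^LF_{sorted}(h),\\
G_{sorted}(L)&=\sum_{k=0}^{L-1}P_k\,(2\bar p_k-1)\log\frac{\bar p_k}{1-\bar p_k},
&G_{fast}(L)&=\frac1L\sum_{h=1}^LG_{sorted}(h),
\end{align}
and write $F$ and $G$ for the constants of the variant in use.

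For Fast SBIC under UNI, the original proof takes the record lengths $0,\dots,L-1$ to occur in \emph{equal proportions}. We allow both meanings of this phrase: the lengths on the task are independent and uniform, or each occurs exactly $R/L$ times. The former holds, for instance, if the schedule is contiguous and $L$ divides $m$, because the passes over the tasks are then independent uniform permutations.

\begin{theorem}
\label{th:uni}
Consider the asymptotic regime under the UNI policy, with $R$ labels per task. For Sorted SBIC, and for Fast SBIC with record lengths in equal proportions,
\begin{equation}
\prob(\hat y_i\neq y_i)\leq2\sqrt{q(1-q)}\,F^R\leq\exp(R\log F),
\qquad\text{for all }i\in M.
\end{equation}
\end{theorem}

The proof, in Appendix A, is Markov's inequality for $e^{-u_i/2}$. For the US policy we use $e^{-u_i}$ instead.

\begin{theorem}
\label{th:us}
Consider the asymptotic regime under the US policy, with an average of $R$ labels per task. Let $C=W-(2q-1)w_q$. For Fast SBIC with any schedule, and for Sorted SBIC with a contiguous schedule, every $\delta>0$ satisfies
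\begin{equation}
\label{eq:finite}
\prob(\hat y_i\neq y_i)\leq e^{-RG+C+\delta}+\frac Lm+\frac{w_q^2+RLW^2}{m\delta^2},
\qquad\text{for all }i\in M.
\end{equation}
In particular, $\prob(\hat y_i\neq y_i)\leq\exp\big(-RG+C+o(1)\big)$ for every fixed $R$ as $m\to\infty$.
\end{theorem}

The idea is as follows (see Appendix A for the proof). Each vote goes to exactly one task, so the average margin is about $RG$ under any policy. The US policy leaves all but $L$ tasks within $W$ of the highest confidence, which is at least the average margin. Thus, one of these tasks can only be misclassified if its margin is roughly $-RG$ or lower. Since $e^{-u_i}$ has mean one, this has probability at most of order $e^{-RG}$.

\section{Comparison with the original analysis}
\label{sec:comparison}

\paragraph{Proofs.} The original proof of Theorem \ref{th:uni} conditions on both the true and the estimated accuracies. It rewrites the likelihood of each class, sums over all label vectors, and only then uses the fact that $\bar p$ is a posterior mean. Using that fact first removes the other steps.

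The original proof of Theorem \ref{th:us} treats the tasks as independent random walks with i.i.d.\ steps. It applies Wald's equation at an exit time, estimates the overshoot, invokes the finite variance of the exit times to match their sum with the budget, and converts the resulting threshold into a posterior error probability. Our proof uses only the inequalities of Markov and Chebyshev. It also allows for the dependence between tasks that share a worker, and for the eligibility rule, which the random-walk model leaves out. It covers that model as well: regard each step as a separate worker casting one vote.

\paragraph{Earlier ideas.} The fact that a likelihood ratio keeps mean one under adaptive sampling is classical in sequential testing \cite{Wald}. Our level $b$ in Appendix A is a version of the threshold in \cite{MTJ16,MTJ19}. Examining the last assignment of a greedy rule goes back at least to Graham \cite{Graham}. For thresholding bandits, Ouhamma et al.\ \cite{ODGP} note that only one arm is sampled after the smallest index peaks, and they bound that peak through hitting times. The step we have not seen elsewhere is to bound it by the average margin.

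\paragraph{Statements.} Theorem 1 of \cite{MTJ19} is printed with the exponent $-R\log F$, which is vacuous as $F\leq1$. We prove the intended bound, as derived in its appendix. Theorem 2 of \cite{MTJ19} is printed as $\exp(-RG+o(1))$. Section 5 of that paper treats the $o(1)$ term as a constant, and its proof arrives at the value $G-(2q-1)w_q$. We also read the term as a constant in $R$, because the statement is false if the term must vanish. Our constant is larger, with $W$ in place of $G$. The smaller value comes from giving the exit step of a walk the mean of a typical step, and it too is false in general. Appendix B proves both claims.

\paragraph{Hypotheses.} The asymptotic regime and the equal proportions are taken from the original proofs. For Sorted SBIC under US, the original proof also has the policy act on final weights, computed from full records. A contiguous schedule is what makes this true. Random tie-breaking serves only to make the tasks symmetric in Theorem \ref{th:us}: with a fixed order, the same proof bounds the average error over the tasks. Appendix B shows that none of these conditions can simply be dropped.

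\section{Conclusions}
\label{sec:conclusions}

Both error exponents of SBIC follow from the three moments in Equation \ref{eq:moments}. Uniform sampling uses the first, and uncertainty sampling uses the other two together with a deterministic property of the greedy rule. Like the original theorems, our results concern the asymptotic regime. We do not address when the algorithm with soft counts reaches that regime.

\begin{thebibliography}{99}
\bibitem{BK} D.~Berend and A.~Kontorovich. Consistency of weighted majority votes. \emph{NIPS}, 2014. arXiv:1312.0451.
\bibitem{Chernoff} H.~Chernoff. A measure of asymptotic efficiency for tests of a hypothesis based on the sum of observations. \emph{Annals of Mathematical Statistics}, 23:493--507, 1952.
\bibitem{DS} A.~P.~Dawid and A.~M.~Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. \emph{Applied Statistics}, 28:20--28, 1979.
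\bibitem{GLZ} C.~Gao, Y.~Lu and D.~Zhou. Exact exponent in optimal rates for crowdsourcing. \emph{ICML}, 2016. arXiv:1605.07696.
\bibitem{Graham} R.~L.~Graham. Bounds for certain multiprocessing anomalies. \emph{Bell System Technical Journal}, 45:1563--1581, 1966.
\bibitem{Kailath} T.~Kailath. The divergence and Bhattacharyya distance measures in signal selection. \emph{IEEE Transactions on Communication Technology}, 15:52--60, 1967.
\bibitem{MTJ16} E.~Manino, L.~Tran-Thanh and N.~R.~Jennings. Efficiency of active learning for the allocation of workers on crowdsourced classification tasks. arXiv:1610.06106, 2016.
\bibitem{MTJ18} E.~Manino, L.~Tran-Thanh and N.~R.~Jennings. On the efficiency of data collection for crowdsourced classification. \emph{IJCAI}, 1568--1575, 2018.
\bibitem{MTJ19} E.~Manino, L.~Tran-Thanh and N.~R.~Jennings. Streaming Bayesian inference for crowdsourced classification. \emph{NeurIPS}, 2019. arXiv:1911.05712.
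\bibitem{ODGP} R.~Ouhamma, R.~Degenne, P.~Gaillard and V.~Perchet. Online sign identification: minimization of the number of errors in thresholding bandits. \emph{NeurIPS}, 2021. arXiv:2110.09133.
\bibitem{Wald} A.~Wald. Sequential tests of statistical hypotheses. \emph{Annals of Mathematical Statistics}, 16:117--186, 1945.
\end{thebibliography}

\section*{Appendix A - proofs}

\begin{proof}[Proof of Theorem \ref{th:uni}]
The allocation is independent of the classes and the signs. Given the allocation, the terms of Equation \ref{eq:margin} are independent, since the votes come from distinct workers. By Equation \ref{eq:moments},
\[
\prob(\hat y_i\neq y_i)\leq\prob(u_i\leq0)\leq\expval\{e^{-u_i/2}\}
=2\sqrt{q(1-q)}\;\expval\Big\{\prod_{j\in N_i}F_{sorted}(n_{ij}+1)\Big\}.
\]
For Sorted SBIC, each of the $R$ factors equals $F$. For Fast SBIC, the last expectation equals $F^R$ if the lengths are independent and uniform. If each length occurs $R/L$ times, it is at most $F^R$ by the inequality of arithmetic and geometric means.
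\end{proof}

\begin{proof}[Proof of Theorem \ref{th:us}]
Let $\bar u=\frac1m\sum_iu_i$ be the final average margin.

\emph{The policy does not affect $\bar u$.} Summing Equation \ref{eq:margin} over the tasks gives
\[
m\bar u=\sum_{i\in M}y_iw_q+\sum_{j\in N}\Big(\sum_{h=1}^L\xi_{jh}\Big).
\]
The classes and the $Rm/L$ bracketed sums are independent. Each bracketed sum has absolute value at most $LW$, and mean $LG$ by Equation \ref{eq:moments}. Hence
\begin{equation}
\label{eq:average}
\lambda:=\expval\{\bar u\}=RG+(2q-1)w_q,
\qquad
\var(\bar u)\leq\frac{w_q^2+RLW^2}{m}.
\end{equation}

\emph{The policy levels the confidences.} Whenever a task is eligible, the labels it already holds have their final weights. Indeed, Fast SBIC never revises a weight, and in a contiguous schedule all the earlier workers have finished.

Let $b$ be the largest confidence that a task has at the moment it is selected. Let $t$ be the last turn at which a task is selected with confidence $b$, and let $j^*=a(t)$. Every task ends with confidence at most $b+W$: either its last vote is added to a confidence of at most $b$, or it is never selected and stays at $|w_q|\leq b$. Therefore $\bar u\leq b+W$. On the other hand, a task outside $M_{j^*}$ is eligible at turn $t$, so its confidence is then at least $b$. It keeps this confidence until it is next selected, which never happens by the choice of $b$ and $t$. Thus, at the end,
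\begin{equation}
\label{eq:level}
|u_i|\geq b\geq\bar u-W,\qquad\text{for all }i\notin M_{j^*}.
\end{equation}

\emph{The variable $e^{-u_i}$ has mean one.} This holds at the start, as $qe^{-w_q}+(1-q)e^{w_q}=1$. Reveal the classes and the tie-breaking orders, and then the signs: one turn at a time for Fast SBIC, and one worker at a time for Sorted SBIC. What has been revealed determines where the next votes go. For Sorted SBIC, this is because a worker only changes the scores of tasks that are no longer eligible for that worker. Each stage therefore leaves $e^{-u_i}$ unchanged, or multiplies it by $e^{-\xi}$ for one vote $\xi$ specified in advance. By Equation \ref{eq:moments} and the independence of the workers, this factor has conditional mean one. Hence $\expval\{e^{-u_i}\}=1$ at the end.

Now, by Equation \ref{eq:level},
\[
\prob(u_i\leq0)\leq\prob\big(e^{-u_i}\geq e^{\lambda-\delta-W}\big)+\prob(i\in M_{j^*})+\prob(\bar u<\lambda-\delta).
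\]
The first term is at most $e^{-RG+C+\delta}$ by Markov's inequality. The second equals $L/m$ by the symmetry of the tasks. The third is at most $\var(\bar u)/\delta^2$ by Chebyshev's inequality. This proves Equation \ref{eq:finite}, and the choice $\delta=m^{-1/3}$ gives the last claim.
\end{proof}

\section*{Appendix B - counterexamples}

This appendix supports the claims of Section \ref{sec:comparison}. Write $\expit(x)=1/(1+e^{-x})$, and let a score of zero be resolved by a fair coin.

The first three examples share a lower bound. Suppose that $z\in w\mathbb Z$ is the exact posterior log-odds of a class $y$, and let $\varepsilon$ be the error probability of $\sign(z)$. Let $\psi$ be the piecewise linear interpolation of $\expit(-x)$ at $0,w,2w,\dots$, which is convex and decreasing. Then $\varepsilon=\expval\{\psi(|z|)\}$. Since $x^2\expit(-x)\leq1$ for $x\geq0$, we also have
\[
\expval\{|z|\}-\expval\{yz\}=2\,\expval\{|z|\expit(-|z|)\}\leq2\sqrt\varepsilon.
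\]
Jensen's inequality now gives
\begin{equation}
\label{eq:lower}
\varepsilon\geq\psi\big(\expval\{yz\}+2\sqrt\varepsilon\big).
\end{equation}
In particular, suppose that $\expval\{yz\}=RG\to\infty$ while the fractional part of $RG/w$ tends to $s\in(0,1)$. Along any subsequence where $\varepsilon e^{RG}$ is bounded we have $\varepsilon\to0$, and so
\begin{equation}
\label{eq:lattice}
\liminf\varepsilon e^{RG}\geq(1-s)e^{sw}+se^{-(1-s)w}.
\end{equation}
By Bayes' rule, the scores under US are exact posterior log-odds given their own history whenever the non-zero votes are independent, equal to $w$ with probability $\expit(w)$, and equal to $-w$ otherwise.

\paragraph{The constant term cannot vanish.} Take $L=1$, $\alpha=3$, $\beta=1$ and $q=\frac12$, so that the two variants coincide. The votes have the form above with $w=\log3$ and $G=w/2$. By Equation \ref{eq:average} and symmetry, $\expval\{u_i\}=RG$. For odd $R$ we have $s=\frac12$, and Equation \ref{eq:lattice} gives $\liminf\varepsilon e^{RG}\geq2/\sqrt3>1$, however large $m$ is.

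\paragraph{The term $W$ cannot be replaced by $G$.} Take Fast SBIC with $L=2$, $q=\frac12$ and $\alpha=\beta=1/(e^w-1)$, for an integer $w\geq6$. The first vote of each worker is zero, and the second has the form above. Here $W=w$ and $G=\frac w2\tanh\frac w2$. As $G/w$ is irrational, we can reach $s=1-1/w$ along a sequence of integers $R$, and then $\liminf\varepsilon e^{RG}\geq e^{w-1}/w$. Any valid constant is therefore at least $W-\log W-1$, which exceeds $W/2>G$.

\paragraph{Sorted SBIC under US needs a condition on the schedule.} Take $L=2$, $\alpha=\beta=1$ and $q=\frac23$, and put $w=w_q=\log2$. Let one worker give both labels. Then let all the others give their first label, and finally their second. Both votes of worker $j$ equal $c_{j1}c_{j2}w$, but the first label has weight zero until the second arrives.

With probability $\frac49$, the two tasks of the opening worker have different classes, and exactly one of them is left with score zero. That task then receives every remaining first label, and is ineligible for every second label. Condition on such an opening. The $m-2$ untouched tasks share at most $T/2$ votes of the form above, so each has expected margin at most $\frac w3+\frac{m}{m-2}\cdot\frac{RG}2$. As $m\to\infty$, Equation \ref{eq:lower} bounds the error below by a constant multiple of $e^{-RG/2}$.

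\paragraph{Equal proportions and random ties are needed.} Take Fast SBIC with $L=2$, $\alpha=\beta$, $q=\frac12$, even $m$ and a contiguous schedule, and break ties by the lowest index. Under either policy, task 1 only receives first labels, which have weight zero. Its error is $\frac12$ for every $R$, although $F<1$ and $G>0$.

\paragraph{The asymptotic regime is needed.} Take $\alpha=\beta$, $q=\frac12$ and $L\geq2$, and use the soft counts of \cite{MTJ19} in place of Definition \ref{def:regime}. While the scores are zero, every label counts as half correct, so every estimate is $\frac12$ and no score moves. Again the error is $\frac12$, although $F<1$ and $G>0$.

\end{document}
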